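\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Dc{\mathcal{D}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Pc{\mathcal{P}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}

\title{Pure and Strong Equilibria under Time-Inconsistency:\\ Drift Control with Recall of Past Actions}
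\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies infinite-horizon time-inconsistent control of the drift of a uniformly elliptic diffusion. The coefficients are bounded, the action space is compact, and the reward is smooth and integrable in the time elapsed since evaluation, as under many non-exponential discount functions. The available general existence theory gives Markov equilibria that may randomize and that exclude only first-order gains from deviation. We prove two results for selves who recall past actions. First, a pure equilibrium always exists, and the value of every relaxed Markov equilibrium is a uniform limit of values of pure equilibria. Second, suppose that a Markov equilibrium has a \emph{conflict}: roughly, on a set of positive measure or along a switching surface, the present self is indifferent to a change of action that would hurt earlier selves. Then there is a pure \emph{strong} equilibrium, in which no short deviation yields any gain after any history. The permitted duration of a deviation depends only on the state, and is constant in the periodic case. Moreover, every pure plan that no self likes less than the Markov equilibrium is the path of such an equilibrium. The proof turns the conflict into a punishment that is worse to anticipate than to undergo.
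\end{abstract}

\section{Introduction}

Under non-exponential discounting, a plan that is optimal today is generally abandoned tomorrow. Following \cite{Strotz}, one looks instead for a subgame perfect equilibrium of the game among the agent's successive selves. In continuous time, the standard definition \cite{EL,Yong,BKM} asks that a deviation of length $\eps$ gain at most $o(\eps)$, and it leads to the equilibrium HJB equation (EHJB). For drift control over an infinite horizon, \cite{WYZZ} obtained such an equilibrium by vanishing entropy regularization, without any convexity or any regularity of the maximizer; see \cite{BHWZ} for Markov decision processes. Over a finite horizon, \cite{LMW1} solved the EHJB with controlled diffusion when the optimizer of the Hamiltonian is unique and Lipschitz, and \cite{LMW2} obtained relaxed feedback equilibria without that condition.

These results leave two gaps. The first is that the general theorems produce \emph{relaxed} controls, whereas the agent has to choose actual actions. In optimal control, a relaxed solution can be replaced by a rapidly switching one at a small cost. For an equilibrium, any error in the continuation values may destroy the indifference that supported the randomization.

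The second gap is that the equilibrium condition is only of first order, so that a self may gain from every sufficiently short deviation. For this reason \cite{HZ} introduced \emph{strong} equilibria, which allow no gain at all, and studied their existence for finite-state Markov chains. For diffusions, \cite{HJ} derived necessary conditions and showed that strong equilibria fail to exist in several investment and consumption problems. We are not aware of a general existence theorem for strong equilibria of controlled diffusions.

The works above use Markov strategies. The non-Markov theory of \cite{HP} lets strategies depend on the path of the state. In a game among the selves of one person, it is natural to let them depend on past \emph{actions} too, as in the general description of closed-loop strategies in \cite[Section 1]{HeZhou}. In discrete-time saving models such ``personal rules'' were studied in \cite{Laibson,BRY}, and \cite{BRY} identified credible self-punishments that are harsher than reversion to a Markov equilibrium. This paper shows that recall of past actions closes the first gap, and closes the second under a local condition on a Markov equilibrium.

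Our contributions are as follows. Throughout, only the drift is controlled, the coefficients are bounded, the noise is uniformly elliptic, and the reward is smooth in its time argument (Assumption \ref{ass}).

Firstly, we construct pure strong equilibria whenever some Markov equilibrium $\pi^*$ has a \emph{conflict} (Definition \ref{def:conflict} and Theorem \ref{thm:strong}). A conflict is present in each of the following cases:
\begin{itemize}
\item on a set of positive measure, $\pi^*$ randomizes between actions that earlier selves do not value equally;
\item on a set of positive measure, $\pi^*$ takes an interior action that violates the first-order condition of an earlier self;
\item $\pi^*$ switches between two actions across a hypersurface on which earlier selves disagree with the present one to first order.
\end{itemize}
The bound on the duration of deviations does not depend on the deviation or on the history. It depends on the state in general, and is a constant in the periodic case. In that case, a single strategy is an exact subgame perfect equilibrium for all sufficiently fine partitions of time.

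Secondly, under the same condition we obtain a folk theorem of the type in \cite{Friedman}. Every pure plan whose continuation values are at least those of $\pi^*$ is the path of a strong equilibrium. In particular, a pure solution of the EHJB that has a conflict is itself the path of a strong equilibrium, although it need not be one. For concave problems with interior equilibrium actions, a pure strong equilibrium exists whether or not there is a conflict (Theorem \ref{thm:concave}).

Thirdly, we show that a pure equilibrium, in the first-order sense, always exists (Theorem \ref{thm:pure}). Either the randomization in $\pi^*$ is immaterial and can be dropped, or it is a conflict. Thus the values of the relaxed equilibria of \cite{WYZZ} are limits of values of exact pure equilibria.

The difficulty is to find a credible punishment. Reversion to $\pi^*$ does not work: it deters nothing when the path is $\pi^*$ itself, and it reproduces both gaps after a deviation. Moreover, a self who controls only an instant can always deviate and restart her own punishment. So a punishment must be worst at its very beginning, at every state, and by a margin that exceeds the benefit of steering the state away from it. We let later selves take an action that costs them almost nothing but hurts the earlier deviator. The amount of this action is a martingale that stays below an explicit parabolic barrier. The barrier concentrates on a hypersurface with blow-up exponent $7/8$, while the harm felt in anticipation vanishes at least linearly as the action approaches. The difference between these two exponents is the margin that we need.

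Several ingredients are classical. Restarting a prescribed path after a deviation is the device of \cite{Abreu}, and making successive punishments harsher goes back to \cite{Rubinstein}. Rapid switching is the chattering method of \cite{Warga}; see \cite{FM} for alternation in place of randomization in repeated games. The barrier is an anisotropic version of the one in \cite{KS}.

The paper proceeds as follows. Section \ref{sec:model} sets up the model and the equilibrium notions. Section \ref{sec:chatter} approximates relaxed controls by pure ones, uniformly over histories. Section \ref{sec:strong} constructs strong equilibria. Section \ref{sec:pure} deduces the general existence of pure equilibria, and gives an example on the circle in which no Markov equilibrium is pure or strong.

\subsection{Notations}
We write $\T:=[0,\infty)$, $B_R(x)$ for an open ball, $\Leb$ for Lebesgue measure, and $\|\cdot\|$ for the supremum norm in all variables that are not displayed. The set of probability measures on $U$ is $\Pc(U)$, and $a\in U$ is identified with the Dirac measure $\delta_a$. For $\varpi\in\Pc(U)$ put $f^\varpi(t,x):=\int_U f(t,x,a)\varpi(da)$. For $\pi:\R^d\to\Pc(U)$ put $f^\pi(t,x):=f^{\pi(x)}(t,x)$. The constant $C$ may change from line to line.

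\section{Model Setup}\label{sec:model}

Let the action space $U$ be a compact metric space, possibly finite. We are given $\sigma:\R^d\to\R^{d\times d}$, $b:\R^d\times U\to\R^d$ and $r:\T\times\R^d\times U\to\R$. The following assumption is in force throughout.

\begin{Assumption}\label{ass}
The function $\sigma$ is bounded and H\"older continuous, and $\Sigma:=\sigma\sigma^T$ is uniformly elliptic. The function $b$ is bounded and continuous. For every $j\ge0$, the derivative $\partial_t^jr$ exists, is continuous, and satisfies $\int_0^\infty\|\partial_t^jr(t)\|\,dt<\infty$.
\end{Assumption}

\begin{Remark}
Each $\partial^j_tr$ is then bounded. The assumption covers $r=\delta(t)f(x,a)$ with $f$ bounded and continuous, and with $\delta$ a finite mixture of decaying exponentials or $\delta(t)=(1+ct)^{-p}$, $c>0$, $p>1$. Compared with \cite{WYZZ}, we ask for more regularity in $t$, for less in $(x,a)$, and for no cone condition on $U$.
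\end{Remark}

We use the weak formulation. Let $X$ be the coordinate process on $\Omega:=C(\T;\R^d)$, with raw filtration $(\Fc_t)$. A \emph{control} is a progressively measurable $\Pc(U)$-valued process $\pi$. It is \emph{pure} if it takes values in $U$. It is a \emph{feedback} if $\pi_t=\pi(X_t)$ for a Borel map $\pi$. By Girsanov's theorem, the equation
\[
dX_s=b^{\pi_s}(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad X_0=x,
\]
has a unique law $\P^\pi_x$. Put $L^a:=\frac12\tr(\Sigma D_x^2)+b(\cdot,a)\cdot D_x$ and
\[
V^\pi(\tau,x):=\E^\pi_x\Big[\int_0^\infty r^{\pi_s}(\tau+s,X_s)\,ds\Big],\qquad J^\pi(x):=V^\pi(0,x).
\]
The present self maximizes $J^\pi$. The number $V^\pi(\tau,x)$ is the value of the same future to the self who lived $\tau$ units of time earlier, and we call $\tau$ the \emph{lag}. For every control,
\begin{equation}\label{eq:tail}
|V^\pi(\tau,x)|\le\int_\tau^\infty\|r(s)\|\,ds,\qquad |\partial_\tau V^\pi(\tau,x)|\le\int_0^\infty\|\partial_tr(s)\|\,ds.
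\end{equation}

A \emph{history} is a pair $(t,\omega)\in\T\times\Omega$. The continuation of $\pi$ after it is the control $\pi^{t,\omega}_s(\omega'):=\pi_{t+s}(\omega\oplus_t\omega')$, where $\omega\oplus_t\omega'$ follows $\omega$ up to time $t$ and then has the increments of $\omega'$. We write $\E^\pi_{t,\omega}$ for the expectation over the concatenated path under this continuation. The continuation value at lag $\tau$ is
\[
Y^\pi_t(\tau)(\omega):=V^{\pi^{t,\omega}}(\tau,\omega_t).
\]
These objects are defined at every history. By the strong Markov property of the driftless diffusion, they give the conditional expectations at finite stopping times of $(\Fc_{t+})$.

\begin{Definition}\label{def:strategy}
A \emph{strategy with recall} is a sequence $\boldsymbol\pi=(\pi^k)_{k\ge0}$ of controls. It is \emph{pure} if every $\pi^k$ is pure. A \emph{position} is a triple $(k,t,\omega)$. It records that $k$ deviations have occurred, and that $\pi^k$ has since been followed along the history $(t,\omega)$.

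Fix a position and let $\pi:=(\pi^k)^{t,\omega}$ be the prescribed control. Given a control $\pi'$ and a bounded stopping time $\rho$, the control $\pi'\otimes_\rho\boldsymbol\pi$ follows $\pi'$ on $[0,\rho)$. If $\Leb\{s<\rho:\pi'_s\ne\pi_s\}=0$, it then continues with $\pi$. Otherwise it starts $\pi^{k+1}$ afresh from $X_\rho$.
\end{Definition}

We call $\rho$ the \emph{tenure} of the present self. The reaction to a deviation begins when the tenure ends. Hence every deviation has a unique outcome, and the difficulties with instantaneous reactions described in \cite{SS} do not arise. A feedback $\pi$ is identified with the strategy $(\pi,\pi,\dots)$, for which $\otimes_\eps$ is the usual spike variation.

\begin{Definition}\label{def:equilibrium}
Let $\boldsymbol\pi$ be a strategy with recall. At a position $(k,t,\omega)$, write $x:=\omega_t$ and $\pi:=(\pi^k)^{t,\omega}$.
\begin{itemize}
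\item[(i)] $\boldsymbol\pi$ is an \emph{equilibrium} if
\[
\limsup_{\eps\to0+}\ \sup_{\pi'}\frac{J^{\pi'\otimes_\eps\boldsymbol\pi}(x)-J^\pi(x)}{\eps}\le0,
\]
uniformly over all positions with $x$ in any given compact set.
\item[(ii)] $\boldsymbol\pi$ is a \emph{strong equilibrium} if there is a continuous function $\ell:\R^d\to(0,1]$, called the \emph{tenure bound}, such that
\[
J^{\pi'\otimes_\rho\boldsymbol\pi}(x)\le J^\pi(x)
\]
at every position, for every control $\pi'$ and every stopping time $\rho\le\rho_\ell:=\inf\{s\ge0:s\ge\ell(X_s)\}$.
\end{itemize}
\end{Definition}

\begin{Remark}\label{rem:def}
(a) A strong equilibrium is an equilibrium. Indeed, payoffs are bounded, and $\P^{\pi'}_x(\rho_\ell<\eps)=O(\eps^2)$ uniformly in $\pi'$ and locally uniformly in $x$.

(b) If $\ell$ is constant, (ii) is the inequality of \cite{HZ,HJ} with one threshold for all positions and deviations. In this case, take any partition $(t_i)$ of $\T$ with mesh at most $\ell$. Then $\boldsymbol\pi$ is an exact subgame perfect equilibrium of the game in which the self at $t_i$ controls $[t_i,t_{i+1})$. If $\ell$ is not constant, a tenure may end early when the state moves far away.

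(c) Recall does not make the definition vacuous. If $r=e^{-ct}f(x,a)$, every strong equilibrium is optimal. To see this, let $n$ successive selves use an optimal feedback for their full tenures. All selves rank continuations alike, so by (ii) this does not raise the payoff of the first self. As $n\to\infty$, the total tenure tends to infinity and her payoff tends to the optimal value.
\end{Remark}

For a feedback $\pi$, define the Hamiltonian and the \emph{loss} by
\[
\Hc_\pi(t,x,a):=b(x,a)\cdot D_xV^\pi(t,x)+r(t,x,a),\qquad G_\pi(t,x,a):=\Hc_\pi^\pi(t,x)-\Hc_\pi(t,x,a).
\]
Thus $G_\pi(t,x,a)$ is the rate at which the self at lag $t$ loses when $a$ is used at $x$ instead of $\pi(x)$. We call a Borel map $\beta:\T\times\R^d\to\R^d$ with $\|\beta\|\le\|b\|$ an \emph{admissible drift}, and write $\P^\beta_x$ for the law of the diffusion with coefficients $(\beta,\sigma)$. The next lemma collects the standard facts that we use.

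\begin{Lemma}\label{lm:standard}
\begin{itemize}
\item[(i)] For every $S>0$ there is $C$ such that, for all admissible drifts and $0<s\le S$, the law of $X_s$ under $\P^\beta_x$ has a density $q_s(x,\cdot)$ with
\begin{equation}\label{eq:gauss}
C^{-1}s^{-d/2}e^{-C|x-y|^2/s}\le q_s(x,y)\le Cs^{-d/2}e^{-|x-y|^2/(Cs)}.
\end{equation}
The driftless semigroup satisfies $\|\partial_sP_sf\|\le C\|f\|/s$ for $0<s\le S$.
\item[(ii)] For every feedback $\pi$ and $p\in(1,\infty)$, the function $V^\pi$ is bounded in $W^{1,2}_p$ on unit cylinders of $\T\times\R^d$, uniformly in $\pi$ and in the cylinder. It solves $\partial_tV^\pi+\frac12\tr(\Sigma D^2_xV^\pi)+\Hc^\pi_\pi=0$ a.e. All the functions $\partial_t^j\Hc_\pi$ are bounded and continuous.
\item[(iii)] For every feedback $\pi$, control $\pi'$ and $\tau\ge0$, the following process is a $\P^{\pi'}_x$-martingale:
\[
V^\pi(\tau+t,X_t)+\int_0^t(r+G_\pi)^{\pi'_s}(\tau+s,X_s)\,ds .
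\]
\end{itemize}
\end{Lemma}

\begin{proof}
The bounds \eqref{eq:gauss} are the bounded-drift case of \cite[Theorem 1.2]{MPZ}. The semigroup bound follows from \cite[Chapter IV, \S13]{LSU}. For (ii), solve the linear equation with zero terminal value at time $S$, and identify the solution by the It\^o--Krylov formula \cite[Section 2.10]{Krylov}. Let $S\to\infty$, using \eqref{eq:tail} and the interior $L^p$ estimates \cite[Chapter IV, \S10]{LSU}. These hold up to $t=0$ because the equation is backward. For $p>d+2$, Sobolev embedding shows that $D_xV^\pi$ is bounded and H\"older continuous. The same applies to $\partial_t^jV^\pi$, which is the value of $\pi$ for the reward $\partial^j_tr$. Part (iii) follows from (ii) and the It\^o--Krylov formula.
\end{proof}

We call a feedback $\pi^*$ a \emph{Markov equilibrium} if
\begin{equation}\label{eq:EHJB}
\supp\pi^*(x)\subset\argmax_{a\in U}\Hc_{\pi^*}(0,x,a)\qquad\text{for all }x\in\R^d.
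\end{equation}
Together with Lemma \ref{lm:standard}(ii), this is the EHJB system of \cite{WYZZ}. It says that $G_{\pi^*}(0,\cdot,\cdot)\ge0$, and so
\begin{equation}\label{eq:Glower}
G_{\pi^*}(t,x,a)\ge-Ct.
\end{equation}
By Lemma \ref{lm:standard}(iii), a deviation of length $\eps$ then gains at most $C\eps^2$, so $\pi^*$ is an equilibrium. Conversely, a feedback equilibrium satisfies \eqref{eq:EHJB} for a.e.\ $x$. Otherwise, switching to a maximizer gains at first order at a density point of a set $\{\min_aG_{\pi^*}(0,\cdot,a)\le-c\}$ with $c>0$.

The next result is due to \cite[Theorem 4.2]{WYZZ}. We include a short proof because our assumptions differ.

\begin{Proposition}\label{prop:markov}
A Markov equilibrium exists. If $\sigma,b,r$ are periodic in $x$, it can be chosen periodic.
\end{Proposition}

\begin{proof}
Feedbacks modulo null sets form a convex, weak-$*$ compact, metrizable subset of the dual of $L^1(\R^d;C(U))$. Suppose that $\pi_n\to\pi$. By Lemma \ref{lm:standard}(ii), a subsequence of $V^{\pi_n}$ converges weakly in $W^{1,2}_{p,\mathrm{loc}}$, and locally uniformly together with its gradient. The limit solves the linear equation of $\pi$ and satisfies the first bound in \eqref{eq:tail}. Hence it equals $V^\pi$ by the It\^o--Krylov formula. It follows that the correspondence
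\[
\pi\mapsto\Big\{\pi':\int_{\R^d}e^{-|x|}\big[\max_{a}\Hc_\pi(0,x,a)-\Hc^{\pi'}_\pi(0,x)\big]dx=0\Big\}
\]
has closed graph. Its values are nonempty and convex, so the Kakutani--Fan--Glicksberg theorem gives a fixed point. Redefining it on a null set gives \eqref{eq:EHJB} and does not change its value. For periodic data, restrict the argument to periodic feedbacks.
\end{proof}

\section{Approximation of Relaxed Controls at Every History}\label{sec:chatter}

The punishments constructed below become weak far from the conflict. We therefore need a chattering theorem whose error is small at every history and decays as fast as we wish in the state.

Fix a Borel map $Q:\Pc(U)\times\R\to U$, of period one in the second variable, such that $Q(\varpi,\cdot)$ maps Lebesgue measure on $[0,1)$ to $\varpi$. Given an integer $N_*\ge1$ and periods $(h_N)_{N\ge1}$ in $(0,1]$, define the \emph{level} $N_t$ and the \emph{purification} $\pi^\sharp$ of a control $\pi$ by
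\[
N_t:=N_*\vee\big\lfloor\max_{s\le t}|X_s|\big\rfloor,\qquad \pi^\sharp_t:=Q(\pi_t,\,t/h_{N_t}).
\]

\begin{Theorem}\label{thm:chatter}
Let $\bar\pi,\hat\pi$ be feedbacks, $g:=G_{\bar\pi}^{\hat\pi}$, $S_0>0$, $N_*\ge1$, and let $\eta:\R^d\to(0,\infty)$ be continuous. There are periods $(h_N)$ with the following property. Let $\rho_1\le\rho_2\le S_0$ be stopping times. Let $\pi_s=\hat\pi(X_s)$ for $s\in[\rho_1,\rho_2)$ and $\pi_s=\bar\pi(X_s)$ otherwise, and put $\alpha:=\pi^\sharp$. Then, at every history and for all $\tau\ge0$,
\begin{equation}\label{eq:chatter}
\big|Y^\alpha_t(\tau)-V^{\bar\pi}(\tau,X_t)+\Lambda_t(\tau)\big|\le\eta(X_t),
\end{equation}
where
\[
\Lambda_t(\tau):=\E^\alpha_{t,\omega}\Big[\int_t^\infty\one_{[\rho_1,\rho_2)}(s)\,g(\tau+s-t,X_s)\,ds\Big].
\]
\end{Theorem}

\subsection{Proof of Theorem \ref{thm:chatter}}

\begin{Lemma}\label{lm:average}
Let $f(s,x,\varphi)$ be Borel, of period one and mean zero in $\varphi$, with $|f|\le1$ and $|\partial_sf|\le1$. For every admissible drift, $h\in(0,1]$, $\varphi\in\R$ and stopping time $\rho\le S$,
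\[
\Big|\E^\beta_x\int_0^\rho f(s,X_s,\varphi+s/h)\,ds\Big|\le C(1+S)h^{1/4},
\]
where $C$ depends only on $d$, $\sigma$ and $\|b\|$.
\end{Lemma}

\begin{proof}
By the strong Markov property, the expected integral over $[\rho,S]$ is an average of expressions of the same kind with a deterministic horizon. So it suffices to treat $\rho=S$.

Let $\mu_s$ be the law of $X_s$, and let $\sqrt h\le s\le s'\le s+h$. By Girsanov's theorem and Pinsker's inequality, removing the drift on $[s-\sqrt h,s']$ changes $\mu_s$ and $\mu_{s'}$ by at most $Ch^{1/4}$ in total variation. The two resulting laws differ by at most $Ch/\sqrt h$, by Lemma \ref{lm:standard}(i). Hence $\|\mu_{s'}-\mu_s\|_{TV}\le Ch^{1/4}$.

Divide $[\sqrt h,S]$ into intervals of length $h$. On each of them, freeze the law of $X$ and the first argument of $f$ at the left endpoint. The integral then vanishes, and the error is at most $Ch^{5/4}$. The rest of $[0,S]$ has length at most $\sqrt h+h$.
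\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:chatter}}]
Let $\eta_N:=\min_{|x|\le N+1}\eta(x)$. Choose a nondecreasing sequence $S_N\ge S_0$ with $2\int_{S_N}^\infty\|r(s)\|ds\le\eta_N/2$. Consider a history with $N_t=N$, so that $\eta_N\le\eta(X_t)$. By Lemma \ref{lm:standard}(iii) and \eqref{eq:tail},
\[
\Big|Y^\alpha_t(\tau)-V^{\bar\pi}(\tau,X_t)+\E^\alpha_{t,\omega}\int_t^{t+S_N}G_{\bar\pi}(\tau+s-t,X_s,\alpha_s)\,ds\Big|\le\eta_N/2 .
\]
Since $G^{\bar\pi}_{\bar\pi}=0$, replacing $\alpha_s$ by $\pi_s$ in the integrand turns the expectation into $\Lambda_t(\tau)$.

The time spent at a level $N'\ge N$ consists of at most three stochastic intervals, on each of which one feedback $\pi'\in\{\bar\pi,\hat\pi\}$ is in use. There, the drift $b(x,Q(\pi'(x),s/h_{N'}))$ is admissible, and the function
\[
G_{\bar\pi}\big(\tau+s-t,x,Q(\pi'(x),\varphi)\big)-G^{\pi'}_{\bar\pi}(\tau+s-t,x)
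\]
has mean zero in $\varphi$. Conditioning at the left endpoints and applying Lemma \ref{lm:average}, we bound the error of the replacement by $C\sum_{N'\ge N}(1+S_{N'})h_{N'}^{1/4}$. This is at most $\eta_N/2$ if the periods satisfy $C(1+S_{N'})h_{N'}^{1/4}\le2^{-N'-1}\eta_{N'}$ for all $N'$.
\end{proof}

\section{Existence of Strong Equilibrium under a Conflict}\label{sec:strong}

In this section and the next, $\pi^*$ is a Markov equilibrium, $u:=V^{\pi^*}$ and $G:=G_{\pi^*}$.

Call a smooth function $\chi:\T\to\R$ with $\chi(0)=0$ a \emph{conflict profile} in either of two cases: its first nonvanishing derivative at $0$ is positive, or all its derivatives vanish at $0$ and it is positive somewhere. If $\chi$ is smooth, $\chi(0)=0$ and $\chi\not\equiv0$, then $\chi$ or $-\chi$ is a conflict profile.

\begin{Definition}\label{def:conflict}
We say that $\pi^*$ \emph{has a conflict} if one of the following holds.
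\begin{itemize}
\item[(C1)] For every $x$ in a set that is not Lebesgue null, some conflict profile is a limit in $C^1_{\mathrm{loc}}(\T)$ of functions $\lambda G(\cdot,x,a)$ with $\lambda>0$ and $a\in U$.
\item[(C2)] There are $x_0\in\R^d$, $a_\pm\in U$, and a $C^1$ function $w$ with $w(x_0)=0$ and $D_xw(x_0)\ne0$, such that $\pi^*=a_\pm$ on $\{\pm w>0\}$ near $x_0$, and $\partial_tG(0,x_0,a_+)\ne\partial_tG(0,x_0,a_-)$.
\end{itemize}
\end{Definition}

\begin{Remark}
If $r=\delta(t)f(x,a)$ with $\delta(0)=1$, then
\[
G(t,x,a)=\delta(t)G(0,x,a)+\big(b^{\pi^*}(x)-b(x,a)\big)\cdot\big[D_xu(t,x)-\delta(t)D_xu(0,x)\big].
\]
The bracket measures time-inconsistency. It vanishes under exponential discounting, and then there is no conflict. Lemma \ref{lm:sufficient} below gives two simple sufficient conditions for (C1).
\end{Remark}

\begin{Theorem}[Pure strong equilibria and a folk theorem]\label{thm:strong}
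Let Assumption \ref{ass} hold, and let $\pi^*$ be a Markov equilibrium that has a conflict. There are positive continuous functions $\ell,\psi$ on $\R^d$ and pure controls $\alpha^1,\alpha^2,\dots$ with the following properties.
\begin{itemize}
\item[(i)] Let $\alpha^0$ be any pure control such that
\begin{equation}\label{eq:IR}
Y_t^{\alpha^0}(0)\ge J^{\pi^*}(X_t)-\psi(X_t)\qquad\text{at every history.}
\end{equation}
Then $(\alpha^k)_{k\ge0}$ is a pure strong equilibrium with tenure bound $\ell$. If $\pi^*$ is pure, one may take $\alpha^0=\pi^*$.
\item[(ii)] Let $\pi$ be any feedback with $J^\pi\ge J^{\pi^*}$, for instance $\pi^*$, and let $\eps>0$. Then some pure control $\alpha^0$ satisfies \eqref{eq:IR} and $|Y^{\alpha^0}_t(\tau)-V^\pi(\tau,X_t)|\le\eps$ at every history, for all $\tau\ge0$.
\item[(iii)] If $\sigma,b,r$ and $\pi^*$ are periodic with respect to a lattice of rank $d$, then $\ell$ and $\psi$ can be taken constant.
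\end{itemize}
\end{Theorem}

The proof has three parts. We construct a barrier and define a \emph{sanction}, which is a local departure from $\pi^*$ that hurts earlier selves much more than the selves who carry it out. We then show that every conflict provides a sanction. Finally, we use the barrier to turn a sanction into a punishment that is credible from every state. Throughout, set
\[
\gamma:=\tfrac78,\qquad\gamma':=\tfrac{15}{16}.
\]

\subsection{A barrier that concentrates on a hyperplane}

\begin{Lemma}\label{lm:barrier}
There are constants $T_*\in(0,1]$, $R\ge1$, and $c_K>0$ for each $K>0$, which otherwise depend only on $d$, $\sigma$ and $\|b\|$, with the following property. For every $x_0\in\R^d$, hyperplane $H\ni x_0$ and $T\in(0,T_*]$, there is a nonnegative $\phi\in C^{1,2}([0,T)\times\R^d)$, with bounded derivatives on $[0,T']\times\R^d$ for each $T'<T$, such that, with $\Phi:=\phi(0,\cdot)$:
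\begin{itemize}
\item[(i)] $(\partial_t+L^a)\phi\ge0$ for every $a\in U$;
\item[(ii)] $\phi(t,x)\le(1-t/T)^{-\gamma}\Phi(x)$;
\item[(iii)] $0<\Phi\le1$, $\Phi$ tends to zero at infinity, and $\Phi\ge c_K$ on $B_{K\sqrt T}(x_0)$;
\item[(iv)] for $0<\nu\le\frac12$, the function $\phi((1-\nu)T,\cdot)$ vanishes outside
\[
Z_\nu:=\big\{x:|x-x_0|\le R\sqrt T,\ \dist(x,H)\le R\sqrt{\nu T}\big\}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Measure time in units of $T$. Put $y=(y_1,y'):=O\Sigma(x_0)^{-1/2}(x-x_0)/\sqrt T$, with $O$ orthogonal and chosen so that $H=\{y_1=0\}$. The operator $T(\partial_t+L^a)$ becomes
\[
\mathcal L=\partial_t+\tfrac12\tr(A(y)D_y^2)+\tilde b(y,a)\cdot D_y .
\]
Here $\lambda_0^{-1}I\le A\le\lambda_0I$ for a constant $\lambda_0$, and $|\tilde b|\le C\sqrt T$. Moreover, $A\to I$ on bounded sets as $T\to0$, uniformly in $x_0$ and $H$.

{\bf Step 1.} Put $s:=1-t$, $z:=y_1^2/(4s)$, $w:=1-z$ and $v:=1-|y'|^2/R_0^2$, with $v\equiv1$ if $d=1$. Let
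\[
\phi_1:=s^{-\gamma}w_+^3v_+^3 .
\]
On $\{w>0,v>0\}$, direct computation gives
\begin{align*}
(\partial_t+\tfrac12\partial_{y_1}^2)(s^{-\gamma}w^3)&=s^{-\gamma-1}w\big(\gamma w^2+3z^2-\tfrac34w\big)
=s^{-\gamma-1}w\big(\tfrac18-z+\tfrac{31}8z^2\big)\ge\tfrac1{17}s^{-\gamma-1}w,\\
\tfrac12\Delta_{y'}v^3&=R_0^{-2}v\big(12-(3d+9)v\big)\ge R_0^{-2}(v-C_dv^3),
\end{align*}
where $C_d:=(3d+9)^2/44$. Fix $R_0^2:=34C_d$ and put $\mathcal E:=s^{-\gamma}(s^{-1}w_+v_+^3+w_+^3v_+)$. Since $w^3\le w/s$, we get $(\partial_t+\frac12\Delta_y)\phi_1\ge R_0^{-2}\mathcal E$.

We also have $|D_y\phi_1|+|D^2_y\phi_1|\le C\mathcal E$. For the mixed derivatives, this uses $2s^{-1/2}w^2v^2\le s^{-1}wv^3+w^3v$. The support of $\phi_1$ is bounded. Hence we can choose $T_*$ so that, for $T\le T_*$, we have $|\tilde b|\le1$ and $\mathcal L\phi_1\ge\frac12R_0^{-2}\mathcal E$. In particular, $\mathcal L\phi_1$ has a positive lower bound on $\{|y|\le1,\ t\le\frac12\}$.

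{\bf Step 2.} Put $\bar s:=\frac12-t$. Let $\phi_2:=\exp(-K_0(1+|y|^2)/\bar s)$ for $t<\frac12$, and $\phi_2:=0$ otherwise. This function is smooth. For $|y|\ge1$ and $t<\frac12$,
\[
\mathcal L\phi_2\ge K_0|y|^2\bar s^{-2}\big(2K_0/\lambda_0-4-d\lambda_0\big)\phi_2,
\]
which is nonnegative for a large constant $K_0$. For $|y|\le1$, $\mathcal L\phi_2$ is bounded. Thus $\phi:=\frac12(\phi_1+\eps\phi_2)$ satisfies (i) for a small constant $\eps\in(0,1]$. Property (ii) holds because $w$ and $\phi_2$ are nonincreasing in $t$. Properties (iii) and (iv) are immediate.
\end{proof}

By (i) and (ii), $L^a\Phi\ge-\partial_t\phi(0,\cdot)\ge-\gamma\Phi/T$. Therefore
\begin{equation}\label{eq:submart}
e^{\gamma s/T}\Phi(X_s)\ \text{ is a submartingale under every control.}
\end{equation}

\begin{Definition}\label{def:sanction}
A \emph{sanction} consists of $x_0,H,T$ as in Lemma \ref{lm:barrier}, a number $\nu\in(0,\frac12]$, an open ball $B\supset Z_\nu$, an interval $I=[s_-,s_+]\subset\T$, a feedback $\hat\pi$ equal to $\pi^*$ outside $B$, and constants $\kappa_0,\tau_0>0$. Put $\theta:=(1-\nu)T$ and $g:=G^{\hat\pi}$, and let $\rho_B$ be the exit time from $B$. We require the following.
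\begin{itemize}
\item[(S1)] For $s\in I$, $x\in B$ and $t\in[-\theta,\tau_0]$, we have $g(\theta+s,x)\ge0$ and
\[
t\,\big[g(\theta+s+t,x)-(1+t/T)^{\gamma'}g(\theta+s,x)\big]\ge0 .
\]
\item[(S2)] For every admissible drift and $x\in Z_\nu$,
\[
\E^\beta_x\int_I\one_{\{s<\rho_B\}}\,g(\theta+s,X_s)\,ds\ge2\kappa_0\nu^{-\gamma}.
\]
\item[(S3)] For every admissible drift, $x\in B$, $t\ge0$ and $\tau\in[0,\tau_0]$,
\[
\E^\beta_x\int_0^\infty\one_I(t+s)\,g^+(\tau+s,X_s)\,ds\le\kappa_0\inf_B\Phi .
\]
\end{itemize}
\end{Definition}

Condition (S1) says that the harm grows with the lag. By (S2) it is large for the self who lives $\theta$ before the sanction starts, and by (S3) it is small for the selves who live during the sanction.

\subsection{From a conflict to a sanction}

\begin{Proposition}\label{prop:sanction}
If $\pi^*$ has a conflict, then a sanction exists.
\end{Proposition}

We first give a criterion for losses that behave like a power of the lag. Its proof is the place where $\gamma<1$ is essential.

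\begin{Lemma}\label{lm:power}
Fix an integer $n\ge1$ and $C_0\ge1$. For every sufficiently small $\nu>0$ there is $\eps>0$ with the following property. Let $x_0,H,T$ be as in Lemma \ref{lm:barrier}, let $B:=B_{2R\sqrt T}(x_0)$, and let $E\subset B$ be Borel. Suppose that $\hat\pi=\pi^*$ outside $E$, and that $c,m>0$ satisfy
\begin{gather}
\big\|s\mapsto c^{-1}G^{\hat\pi}(Ts,x)-s^n\big\|_{C^1[0,2]}\le\eps\qquad\text{for }x\in E,\label{eq:profile}\\
m\one_{Z_\nu}(x)\le\E^\beta_x\int_0^{\nu T}\one_E(X_s)\,ds\le C_0m\qquad\text{for all $x$ and all admissible drifts.}\label{eq:occupation}
\end{gather}
Then these data form a sanction with $I=[0,\nu T]$, $\tau_0=\nu T$ and $\kappa_0=2^{-n-3}cm\nu^\gamma$.
\end{Lemma}

\begin{proof}
Let $l\in[1-\nu,1]$ and $t\in[\nu-1,\nu]\setminus\{0\}$. We have $(1+t/l)^n\ge1+t$ if $t>0$, and $(1+t/l)^n\le1+t$ if $t<0$. Hence
\[
\frac{(l+t)^n-(1+t)^{\gamma'}l^n}{t}\ge l^n\,\frac{(1+t)-(1+t)^{\gamma'}}{t}\ge c(n,\nu)>0 .
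\]
Perturbing $s^n$ by $\eps$ in $C^1[0,2]$ changes the left side by at most $2\eps$. So (S1) holds if $2\eps\le c(n,\nu)$. We also require $\eps\le\min(\nu,2^{-n-1})$, which gives $g(\theta+s,x)\ge2^{-n-1}c$ on $I\times E$.

For $x\in Z_\nu$ we have $\P^\beta_x(\rho_B\le\nu T)\le C\nu$. By \eqref{eq:occupation} and the strong Markov property, the expected time spent in $E$ before $\nu T\wedge\rho_B$ is at least $m-C\nu C_0m$. This is at least $m/2$ for small $\nu$, which gives (S2).

Finally, $g\le c(2\nu+\eps)\le3c\nu$ at lags up to $2\nu T$. So the left side of (S3) is at most $3c\nu C_0m$. This is at most $\kappa_0c_{2R}$ once $3C_0\nu^{1-\gamma}\le2^{-n-3}c_{2R}$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:sanction}}]
{\bf Step 1: condition (C2).} Let $\chi(t,x):=G(t,x,a_-)-G(t,x,a_+)$. This is a difference of two values of the Hamiltonian, so $\chi$ and $\partial_t\chi$ are continuous. By \eqref{eq:EHJB}, $\pm\chi(0,\cdot)\ge0$ on $\{\pm w>0\}$ near $x_0$. Hence $\chi(0,\cdot)$ vanishes on $\{w=0\}$ near $x_0$. Interchanging the two sides if necessary, assume that $c_0:=\partial_t\chi(0,x_0)>0$.

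Choose Euclidean coordinates in which $x_0=0$ and, locally, $\{w>0\}=\{x_1>\xi(x')\}$, where $\xi$ is $C^1$, $\xi(0)=0$ and $D\xi(0)=0$. Put $H:=\{x_1=0\}$, $B:=B_{2R\sqrt T}(0)$ and
\[
E:=\{x\in B:0<x_1-\xi(x')<\eta\}.
\]
Let $\hat\pi=a_-$ on $E$ and $\hat\pi=\pi^*$ elsewhere, so that $G^{\hat\pi}=\chi$ on $E$. Given a small $\nu$, take $T$ so small that $|\xi(x')|\le\sqrt{\nu T}$ for $|x'|\le2R\sqrt T$, and take $\eta\le\sqrt{\nu T}$.

Integrating the upper bound in \eqref{eq:gauss} first in $y_1$ gives $\P^\beta_x(X_s\in E)\le C\eta s^{-1/2}$. If $x\in Z_\nu$, the part of $E$ within distance $(R+3)\sqrt{\nu T}$ of $x$ has measure at least $C^{-1}\eta(\nu T)^{(d-1)/2}$. So $\P^\beta_x(X_s\in E)\ge C^{-1}\eta(\nu T)^{-1/2}$ for $s\in[\nu T/2,\nu T]$. Thus \eqref{eq:occupation} holds with $m=C^{-1}\eta\sqrt{\nu T}$ and with $C_0$ independent of $\nu,T,\eta$.

Now fix $\nu$ and $\eps$ by Lemma \ref{lm:power} with $n=1$. Taking first $T$ and then $\eta$ small gives \eqref{eq:profile} with $c=c_0T$. So a sanction exists.

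{\bf Step 2: preparation for (C1).} Let $\Dc$ be a countable dense subset of $(0,\infty)\times U$. The map $(\lambda,a)\mapsto\lambda G(\cdot,x,a)$ is continuous into $C^1_{\mathrm{loc}}(\T)$, so the approximations in (C1) can be taken from $\Dc$. Given finitely many disjoint Borel sets $E_i$ and pairs $(\lambda_i,a_i)\in\Dc$, put $c:=1/\max_i\lambda_i$ and
\begin{equation}\label{eq:hatpi}
\hat\pi:=(1-c\lambda_i)\pi^*+c\lambda_i\delta_{a_i}\ \text{ on }E_i,\qquad\hat\pi:=\pi^*\ \text{ outside }E:=\textstyle\bigcup_iE_i .
\end{equation}
Then $G^{\hat\pi}(\cdot,x)=c\lambda_iG(\cdot,x,a_i)$ on $E_i$. In Steps 3 and 4 we cover the set in (C1) by countably many Borel sets, and construct a sanction whenever one of them has positive measure. This will complete the proof.

{\bf Step 3: profiles of finite order.} For $n\ge1$, fix a small $\nu$ and the corresponding $\eps$ in Lemma \ref{lm:power}, with $C_0=2$. Let $F_{n,j}$ be the Borel set of $x$ such that, for every rational $T\in(0,1/j)$, some $(\lambda,a)\in\Dc$ satisfies
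\[
\|s\mapsto\lambda G(Ts,x,a)-s^n\|_{C^1[0,2]}<\eps .
\]
By Taylor's formula, a point whose conflict profile has its first nonvanishing derivative at order $n$ belongs to $F_{n,j}$ for large $j$.

Suppose that $F_{n,j}$ has positive measure. Let $x_0$ be a density point, and let $H$ be any hyperplane through it. As $T\to0$ along rationals, finitely many pairs in $\Dc$ serve all points of a Borel set $E\subset B:=B_{2R\sqrt T}(x_0)$ with $\Leb(B\setminus E)=o(T^{d/2})$. The feedback \eqref{eq:hatpi} satisfies \eqref{eq:profile}. For $x\in Z_\nu$, \eqref{eq:gauss} gives
\[
\E^\beta_x\int_0^{\nu T}\one_E(X_s)\,ds\ge(1-C\nu)\nu T-\int_0^{\nu T}\min\big(1,Cs^{-d/2}\Leb(B\setminus E)\big)ds .
\]
The last integral is $o(T)$. So \eqref{eq:occupation} holds with $m=\nu T/2$ for small $T$, and Lemma \ref{lm:power} applies.

{\bf Step 4: flat profiles.} Fix an integer $S\ge1$, put $\mu:=T_*/(2S)$, and let $C_S$ be the constant in \eqref{eq:gauss} for the horizon $2S$. There are $K\ge2R$ and $c_*>0$, depending on $S$, with the following property. If $s_1\in(0,S)$, $T=\mu s_1$ and $B=B_{K\sqrt T}(x_0)$, then
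\begin{equation}\label{eq:killed}
\P^\beta_x(X_s\in E,\ s<\rho_B)\ge c_*s_1^{-d/2}\Leb(E)
\end{equation}
for $|x-x_0|\le R\sqrt T$, Borel $E\subset B_{R\sqrt T}(x_0)$ and $s\in[s_1/2,2s_1]$. Indeed, without the killing this follows from the lower bound in \eqref{eq:gauss}. By the upper bound and the strong Markov property, the paths that leave $B$ contribute at most $C(K-R)^{-d}T^{-d/2}\Leb(E)$, which can be absorbed by taking $K$ large. Choose an integer $n\ge\max(4/\mu,d/2)$ such that
\begin{equation}\label{eq:n}
4(4C_S+2)\vartheta\le c_*c_K,\qquad\text{where }\vartheta:=(1-\mu/4)^{n-d/2}.
\end{equation}

For rationals $0<s_1<s_2<\min(2s_1,S)$, let $F_{S,s_1,s_2}$ be the Borel set of $x$ such that, for every rational $\eps>0$, some $f=\lambda G(\cdot,x,a)$ with $(\lambda,a)\in\Dc$ satisfies
\begin{equation}\label{eq:flat}
\begin{aligned}
&1\le f(s_1)\le2,&\quad& f(s)/s^n\text{ is nondecreasing on }[s_1,s_2],\\
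&f(s)\le(s/s_1)^nf(s_1)\text{ on }[s_1/2,s_1],&& f(s)\le2(s/s_1)^n+\eps\text{ on }[0,s_1].
\end{aligned}
\end{equation}
Suppose that $x$ has a conflict profile $\chi$ whose derivatives all vanish at $0$ and which is positive somewhere in $(0,S)$. Then $\tilde\chi(s):=\chi(s)/s^n$ tends to $0$ as $s\to0$. By Sard's theorem, $\tilde\chi$ takes a positive regular value in $(0,S)$. Let $s_0$ be the first time it does so. For rationals $s_1<s_2$ slightly larger than $s_0$, we have $\tilde\chi'>0$ on $[s_0,s_2]$ and $\tilde\chi\le\tilde\chi(s_0)<\tilde\chi(s_1)$ on $(0,s_0]$. Normalize $\chi(s_1)=3/2$. Every $f$ close enough to $\chi$ in $C^1[0,S]$ then satisfies \eqref{eq:flat}. Thus $x\in F_{S,s_1,s_2}$.

Now suppose that $F:=F_{S,s_1,s_2}$ has positive measure. Put $T:=\mu s_1$ and $\nu:=\frac12$, so that $\theta=T/2\le s_1/4$. Choose $x_0$ with $2v:=\Leb(F\cap B_{R\sqrt T}(x_0))>0$, let $H$ be any hyperplane through it, and put $B:=B_{K\sqrt T}(x_0)$ and $\eps:=\vartheta vs_1^{-d/2}$. Finitely many pairs in $\Dc$ give \eqref{eq:flat} on a Borel set $E\subset F\cap B_{R\sqrt T}(x_0)$ of measure at least $v$. Define $\hat\pi$ and $c$ by \eqref{eq:hatpi}, and set
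\begin{gather*}
\iota:=\tfrac12\min(s_2-s_1,\theta),\qquad I:=[s_1-\theta,\ s_1-\theta+\iota],\\
\tau_0:=\min\big(\iota,\ \eps s_1/(2n)\big),\qquad\kappa_0:=\tfrac14c\,\iota\,c_*v\,s_1^{-d/2}.
\end{gather*}

For (S1), let $l\in\theta+I$ and $t\in[-\theta,\tau_0]$. By \eqref{eq:flat}, $f(l)\ge1$ and $t[f(l+t)-(1+t/l)^nf(l)]\ge0$. Also $t[(1+t/l)^n-(1+t/T)^{\gamma'}]\ge0$, because the logarithmic derivatives satisfy
\[
\frac n{l+t}\ge\frac n{2s_1}\ge\frac2T\ge\frac{\gamma'}{T+t}.
\]
This proves (S1). By \eqref{eq:killed}, the left side of (S2) is at least $4\kappa_0$, which proves (S2).

In (S3), the integral runs over a set of length at most $\iota$ on which $s\le(1-\mu/4)s_1$ and $\tau+s\le s_1$. There $f(\tau+s)\le2(s/s_1)^n+2\eps$, while $\P^\beta_x(X_s\in E)\le2C_Svs^{-d/2}$. So the left side of (S3) is at most $c\,\iota\,(4C_S+2)\vartheta vs_1^{-d/2}$. By \eqref{eq:n}, this is at most $\kappa_0c_K$.
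\end{proof}

\subsection{Proof of Theorem \ref{thm:strong}}

Fix a sanction, with its barrier $\phi$. Decrease $\tau_0$ so that $\tau_0\le\nu T/30$, and put
\[
\Psi(\tau,x):=(1+\tau/T)^{\gamma'}\Phi(x).
\]
The next result gives a pure punishment that is, up to an arbitrarily small relative error, worst at its beginning.

\begin{Proposition}\label{prop:punish}
For every $\kappa\in[\kappa_0,2\kappa_0]$ and $\eps>0$, there is a pure control $\alpha$ such that
\begin{align}
V^\alpha(\tau,x)&\le u(\tau,x)-(\kappa-\eps)\Psi(\tau,x)&&\text{for all $x$ and $0\le\tau\le\tau_0$},\label{eq:P1}\\
Y^\alpha_t(\tau)&\ge u(\tau,X_t)-(\kappa+\eps)\Psi(\tau,X_t)&&\text{at every history, for $0\le\tau\le t\wedge\tau_0$}.\label{eq:P2}
\end{align}
\end{Proposition}

\begin{proof}
Apply Theorem \ref{thm:chatter} with $\bar\pi=\pi^*$, $\eta=\eps\Phi$, $S_0=\theta+s_+$, and with $N_*$ so large that $B\subset B_{N_*}(0)$. We shall take
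\[
\rho_1:=\theta+s_-,\qquad\rho_2:=\rho_1\vee\big((\theta+\zeta)\wedge\inf\{s\ge\theta:X_s\notin B\}\big),
\]
where the $\Fc_\theta$-measurable deadline $\zeta\in I$ is chosen in Step 2. On $[0,\theta)$, the control $\alpha$ does not depend on $\zeta$. By \eqref{eq:chatter}, it suffices to arrange that
\begin{equation}\label{eq:goal}
\Lambda_0(\tau)\ge\kappa\Psi(\tau,X_0)\ \text{ for }\tau\le\tau_0,\qquad\Lambda_t(\tau)\le\kappa\Psi(\tau,X_t)\ \text{ for }\tau\le t\wedge\tau_0 .
\end{equation}

{\bf Step 1: the outstanding penalty.} For $t\le\theta$, define along each path
\[
M_t:=\phi(t,X_t)\exp\Big(-\int_0^t\frac{(\partial_s+L^{\alpha_s})\phi}{\phi}(s,X_s)\,ds\Big)
\]
before the first zero of $s\mapsto\phi(s,X_s)$, and put $M_t:=0$ from then on. We have $M_0=\Phi(X_0)$, and $0\le M_t\le\phi(t,X_t)$ by Lemma \ref{lm:barrier}(i). By It\^o's formula, $M$ stopped when $\phi\le1/j$ is a bounded martingale. Letting $j\to\infty$ gives
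\[
\E^\alpha_{t,\omega}[M_\theta]=M_t(\omega)\qquad\text{at every history with }t\le\theta .
\]
By Lemma \ref{lm:barrier}(ii)--(iv), we also have $M_\theta\le\nu^{-\gamma}\one_{Z_\nu}(X_\theta)$.

{\bf Step 2: paying the penalty.} The level does not change while $X$ is in $B$. For a level $N$, consider the admissible drift
\[
\beta_N(s,x):=b\big(x,Q(\pi'_s(x),(\theta+s)/h_N)\big),
\]
where $\pi'_s=\pi^*$ for $s<s_-$ and $\pi'_s=\hat\pi$ otherwise. Then $\Lambda_\theta(\theta)=m(\zeta,N_\theta,X_\theta)$, where
\[
m(z,N,x):=\E^{\beta_N}_x\int_{s_-}^z\one_{\{s<\rho_B\}}\,g(\theta+s,X_s)\,ds .
\]
The function $m$ is Borel in $x$, is continuous and nondecreasing in $z$, and vanishes at $z=s_-$. By (S2) and Step 1, $m(s_+,N_\theta,X_\theta)\ge\kappa M_\theta$. Let $\zeta$ be the smallest $z\in I$ with $m(z,N_\theta,X_\theta)=\kappa M_\theta$. It is $\Fc_\theta$-measurable, and
\begin{equation}\label{eq:pay}
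\Lambda_\theta(\theta)=\kappa M_\theta .
\end{equation}

{\bf Step 3: proof of \eqref{eq:goal}.} For $t\le\theta$, we have $\Lambda_t(\tau)=\E^\alpha_{t,\omega}[\Lambda_\theta(\theta+\tau-t)]$. With $t=0$, condition (S1), \eqref{eq:pay} and Step 1 give
\[
\Lambda_0(\tau)\ge(1+\tau/T)^{\gamma'}\kappa M_0=\kappa\Psi(\tau,X_0).
\]
With $\tau\le t\le\theta$, they give
\[
\Lambda_t(\tau)\le\Big(1+\frac{\tau-t}T\Big)^{\gamma'}\kappa M_t\le\kappa\Psi(\tau,X_t)\Big(1-\frac t{T+\tau}\Big)^{\gamma'}\Big(1-\frac tT\Big)^{-\gamma}.
\]
The product of the last two factors equals $1$ at $t=0$. It is nonincreasing on $[0,\theta]$, because $\gamma'/(T+\tau-t)\ge\gamma/(T-t)$ whenever $\tau\le(T-t)/14$, and $T-t\ge\nu T$. This proves \eqref{eq:goal} for $t\le\theta$.

Finally, let $t>\theta$. If $X$ has been outside $B$ at some time in $[\theta,t]$, then $\Lambda_t(\tau)=0$. Otherwise, $X$ follows a time shift of $\beta_{N_\theta}$ until the sanction ends. Then (S3) gives $\Lambda_t(\tau)\le\kappa_0\inf_B\Phi\le\kappa\Psi(\tau,X_t)$.
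\end{proof}

The errors $\pm\eps$ in Proposition \ref{prop:punish} are absorbed by making each punishment slightly harsher than the previous one.

\begin{proof}[{\bf Proof of Theorem \ref{thm:strong}}]
{\bf Part (i).} A sanction exists by Proposition \ref{prop:sanction}. For $k\ge0$, put
\[
\kappa_k:=(2-2^{-k})\kappa_0,\qquad u_k:=u-\kappa_k\Psi .
\]
For $k\ge1$, let $\alpha^k$ be given by Proposition \ref{prop:punish} with $\kappa-\eps=\kappa_{k-1}$ and $\kappa+\eps=\kappa_k$. Set $\psi:=\kappa_0\Phi/2$ and $\ell:=\ell_0\Phi$, where $\ell_0\in(0,\tau_0]$ is a small constant. For every $k\ge0$,
\begin{equation}\label{eq:sandwich}
V^{\alpha^{k+1}}(\tau,x)\le u_k(\tau,x)\ \text{ for }\tau\le\tau_0,\qquad
Y^{\alpha^k}_t(\tau)\ge u_k(\tau,X_t)\ \text{ for }\tau\le t\wedge\ell(X_t).
\end{equation}
These are \eqref{eq:P1} and \eqref{eq:P2}, except for the second inequality when $k=0$. In that case, \eqref{eq:tail} and \eqref{eq:IR} give
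\[
Y^{\alpha^0}_t(\tau)\ge u(\tau,X_t)-(\kappa_0/2+C\ell_0)\Phi(X_t),
\]
which suffices when $C\ell_0\le\kappa_0/2$.

We claim that, under any control $\tilde\pi$, the process
\begin{equation}\label{eq:supermart}
u_k(t,X_t)+\int_0^tr^{\tilde\pi_s}(s,X_s)\,ds,\qquad\text{stopped at }\rho_\ell,
\end{equation}
is a supermartingale. Note that $\rho_\ell\le\tau_0$. For $s\le\tau_0$ we have $\gamma'/(T+s)-\gamma/T\ge1/(30T)$. So \eqref{eq:submart} and the product rule show that
\[
\Psi(t,X_t)-\frac1{30T}\int_0^t\Phi(X_s)\,ds
\]
is a submartingale on $[0,\tau_0]$. By Lemma \ref{lm:standard}(iii) and \eqref{eq:Glower}, the process \eqref{eq:supermart} is therefore a supermartingale plus
\[
\int_0^{t\wedge\rho_\ell}\Big(Cs-\frac{\kappa_0}{30T}\Phi(X_s)\Big)ds .
\]
Before $\rho_\ell$ we have $s<\ell_0\Phi(X_s)$. The claim follows once $C\ell_0\le\kappa_0/(30T)$. This choice of $\ell_0$ does not depend on $k$ or $\alpha^0$.

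Now fix a position $(k,t,\omega)$, and put $x:=\omega_t$ and $\alpha:=(\alpha^k)^{t,\omega}$. Let $\tilde\pi:=\pi'\otimes_\rho\boldsymbol\alpha$ with $\rho\le\rho_\ell$, and let
\[
\varsigma:=\inf\big\{s\ge0:\Leb\{s'\le s:\tilde\pi_{s'}\ne\alpha_{s'}\}>0\big\}.
\]
This is a stopping time of $(\Fc_{s+})$, and either $\varsigma<\rho$ or $\varsigma=\infty$. The laws $\P^{\tilde\pi}_x$ and $\P^\alpha_x$ agree up to $\varsigma$, and so do the accumulated rewards. Consequently,
\begin{align*}
J^{\tilde\pi}(x)-J^\alpha(x)
&=\E^{\tilde\pi}_x\Big[\one_{\{\varsigma<\rho\}}\Big(\int_\varsigma^\rho r^{\tilde\pi_s}(s,X_s)\,ds+V^{\alpha^{k+1}}(\rho,X_\rho)-Y^\alpha_\varsigma(\varsigma)\Big)\Big]\\
&\le\E^{\tilde\pi}_x\Big[\one_{\{\varsigma<\rho\}}\big(u_k(\varsigma,X_\varsigma)-Y^\alpha_\varsigma(\varsigma)\big)\Big]\le0 .
\end{align*}
The first inequality uses the first half of \eqref{eq:sandwich} and optional stopping in \eqref{eq:supermart}. The second uses the other half of \eqref{eq:sandwich}. Indeed, $Y^\alpha_\varsigma$ is $Y^{\alpha^k}_{t+\varsigma}$ along the concatenated path, and $\varsigma\le(t+\varsigma)\wedge\ell(X_\varsigma)$ on $\{\varsigma<\rho\}$.

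{\bf Part (ii).} Apply Theorem \ref{thm:chatter} with $\bar\pi=\hat\pi=\pi$ and $\eta=\min(\eps,\psi)$. Then $\Lambda=0$, and $\alpha^0:=\pi^\sharp$ has both properties.

{\bf Part (iii).} Let $\bar\Phi(x):=\max_z\Phi(x-z)$, where $z$ ranges over the lattice, and let $z(x)$ be a Borel choice of a maximizer. The function $\bar\Phi$ is continuous, periodic and positive. It satisfies \eqref{eq:submart}, because a supremum of countably many uniformly bounded submartingales is a submartingale.

For $k\ge1$, replace $\alpha^k$ by its spatial translate by $z(X_0)$. Then \eqref{eq:P1} holds with $\bar\Phi$ in place of $\Phi$, since $\Phi(x-z(x))=\bar\Phi(x)$. So does \eqref{eq:P2}, since $\Phi(\cdot-z)\le\bar\Phi$ for every $z$. The proof of Part (i) now applies to $\bar\Phi$. Finally, replace $\ell$ and $\psi$ by their positive minima.
\end{proof}

\section{Existence of Pure Equilibrium}\label{sec:pure}

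We now remove the hypothesis of a conflict. The first result needs nothing beyond the standing assumption.

\begin{Theorem}[Existence of a pure equilibrium]\label{thm:pure}
Let Assumption \ref{ass} hold. For every Markov equilibrium $\pi^*$, at least one of the following is true.
\begin{itemize}
\item[(i)] There is a pure Markov equilibrium $\alpha^*$ with $V^{\alpha^*}=V^{\pi^*}$.
\item[(ii)] For every $\eps>0$, there is a pure strong equilibrium $(\alpha^k)_{k\ge0}$ such that $|Y^{\alpha^0}_t(\tau)-V^{\pi^*}(\tau,X_t)|\le\eps$ at every history, for all $\tau\ge0$.
\end{itemize}
In particular, a pure equilibrium with recall always exists.
\end{Theorem}

For concave problems with interior actions, the equilibrium can always be taken strong.

\begin{Theorem}[Concave problems]\label{thm:concave}
Let Assumption \ref{ass} hold. Suppose that $U$ is a convex subset of a Euclidean space, that $b$ is affine in $a$, that $r$ is concave in $a$, and that all $D_a\partial_t^jr$ exist and are continuous for $a\in\interior U$. If some Markov equilibrium satisfies $\supp\pi^*(x)\subset\interior U$ for a.e.\ $x$, then a pure strong equilibrium with recall exists.
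\end{Theorem}

\begin{Remark}
We do not claim that a strong equilibrium exists in every model. Outside Theorem \ref{thm:concave}, when no Markov equilibrium has a conflict, our results give a pure Markov equilibrium that may fail to be strong.
\end{Remark}

\subsection{Proofs of Theorems \ref{thm:pure} and \ref{thm:concave}}

Let $F_*$ be the set of $x$ such that $G(\cdot,x,a)\not\equiv0$ for some $a\in\supp\pi^*(x)$. These are the states at which the randomization matters to some self.

\begin{Lemma}\label{lm:sufficient}
Condition (C1) holds in each of the following cases.
\begin{itemize}
\item[(i)] The set $F_*$ is not null.
\item[(ii)] $U$ is a subset of a Euclidean space, and $D_ab$ and all $D_a\partial_t^jr$ exist and are continuous for $a\in\interior U$. Moreover, for every $x$ in a set that is not null, some $a\in\supp\pi^*(x)\cap\interior U$ satisfies $D_aG(\cdot,x,a)\not\equiv0$.
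\end{itemize}
\end{Lemma}

\begin{proof}
(i) Fix $x\in F_*$ and put $A:=\supp\pi^*(x)$. For every $j$ and $t$, the continuous function $\partial_t^jG(t,x,\cdot)$ has mean zero under $\pi^*(x)$. So it either vanishes on $A$ or is positive somewhere on $A$. By \eqref{eq:EHJB}, $G(0,x,\cdot)$ vanishes on $A$.

Suppose that there is a least $n$ such that $\partial_t^nG(0,x,\cdot)$ does not vanish on $A$. Then choose $a\in A$ at which it is positive. If there is no such $n$, choose $a\in A$ such that $G(t,x,a)>0$ for some $t$. In both cases, $G(\cdot,x,a)$ is a conflict profile.

(ii) By (i), we may assume that $x\notin F_*$, so that $G(\cdot,x,a)\equiv0$. Choose a vector $e$ with $\chi:=e\cdot D_aG(\cdot,x,a)\not\equiv0$. The function $\chi$ is smooth, and $\chi(0)=0$ because $a$ is an interior minimizer of $G(0,x,\cdot)$. As $\lambda\to\infty$, we have $\lambda G(\cdot,x,a\pm e/\lambda)\to\pm\chi$ in $C^1_{\mathrm{loc}}(\T)$. One of these two limits is a conflict profile.
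\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:pure}}]
If $F_*$ is not null, then (ii) follows from Lemma \ref{lm:sufficient}(i) and Theorem \ref{thm:strong}. Otherwise, take a Borel selection $\alpha^*(x)\in\supp\pi^*(x)$. Then $G(\cdot,x,\alpha^*(x))\equiv0$ for a.e.\ $x$. By Lemma \ref{lm:standard} and \eqref{eq:tail}, we get $V^{\alpha^*}=V^{\pi^*}$. Hence $\alpha^*$ satisfies \eqref{eq:EHJB}, and (i) holds. The last assertion follows from Proposition \ref{prop:markov} and Remark \ref{rem:def}(a).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:concave}}]
If $\pi^*$ has a conflict, apply Theorem \ref{thm:strong}. Otherwise, let $\alpha^*$ be as in the previous proof. By Lemma \ref{lm:sufficient}, for a.e.\ $x$ both $G(t,x,\cdot)$ and its gradient vanish at $\alpha^*(x)$, for all $t$. Since $G$ is convex in $a$, it follows that $G(\cdot,x,\cdot)\ge0$ for a.e.\ $x$. Lemma \ref{lm:standard}(iii) and \eqref{eq:tail} then give $J^\pi\le J^{\alpha^*}$ for every control $\pi$. So $\alpha^*$ is itself a strong equilibrium.
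\end{proof}

\subsection{An example in which no Markov equilibrium is pure or strong}

Let the state space be the circle $\R/2\pi\mathbb Z$. That is, take $d=1$ and consider $2\pi$-periodic feedbacks. Let
\[
\sigma=\sqrt2,\qquad U=\{-1,1\},\qquad b(x,a)=a,\qquad r(t,x,a)=te^{-\lambda t}\big(a-\tfrac12\sin x\big).
\]

\begin{Proposition}
If $\lambda$ is large, no Markov equilibrium on the circle is pure, and none is strong. Nevertheless, there is a pure strong equilibrium with recall that has a constant tenure bound.
\end{Proposition}

\begin{proof}
Let $m(x)\in[-1,1]$ be the mean action of a periodic Markov equilibrium. Its value is $u(t,x)=e^{-\lambda t}(J(x)+tW(x))$, where
\[
\lambda W-W''-mW'=m-\tfrac12\sin x,\qquad\lambda J-J''-mJ'=W,\qquad mJ'=|J'|.
\]
For $\lambda\ge1$, a periodic solution of $\lambda v-v''-mv'=f$ satisfies $\lambda\|v\|+\lambda^{1/2}\|v'\|+\|v''\|\le C\|f\|$, by the maximum principle and interpolation. Apply this to $W$ and $J$, and differentiate the equation for $J$. We get
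\[
\|W'\|+\lambda\|J'\|+\|J'''\|\le C\lambda^{-1/2}.
\]
Multiply the equation for $W$ by $J'$ and integrate over the circle. Since $W=\lambda J-J''-|J'|$ and $\int(\lambda J'-J''')(\lambda J-J'')\,dx=0$, we obtain
\[
\tfrac12\int|J'|\,dx\le\int J'\big(m-\tfrac12\sin x\big)dx=\int|J'|\,(J'''-\lambda J'-W')\,dx\le C\lambda^{-1/2}\int|J'|\,dx .
\]
For large $\lambda$, it follows that $J$ is constant. Then $W$ is constant, and $m-\frac12\sin x$ is a.e.\ constant. Hence $|m|<1$ a.e., so the equilibrium randomizes almost everywhere.

The loss is $G(t,x,a)=te^{-\lambda t}(m(x)-a)$. By Lemma \ref{lm:standard}(iii), playing $a=1$ for any positive tenure is strictly profitable, so the equilibrium is not strong. On the other hand, $G(\cdot,x,-1)$ is a conflict profile for a.e.\ $x$. Proposition \ref{prop:markov} and Theorem \ref{thm:strong} now give the last assertion.
\end{proof}

\begin{thebibliography}{99}

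\bibitem{Abreu} D. Abreu. On the theory of infinitely repeated games with discounting. \emph{Econometrica}, 56:383--396, 1988.

\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou. Relaxed equilibria for time-inconsistent Markov decision processes. \emph{Math. Oper. Res.}, 2025. arXiv:2307.04227.

\bibitem{BRY} B. D. Bernheim, D. Ray, and \c{S}. Yeltekin. Poverty and self-control. \emph{Econometrica}, 83:1877--1911, 2015.

\bibitem{BKM} T. Bj\"ork, M. Khapko, and A. Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.}, 21:331--360, 2017.

\bibitem{EL} I. Ekeland and A. Lazrak. Being serious about non-commitment: subgame perfect equilibrium in continuous time. arXiv:math/0604264, 2006.

\bibitem{Friedman} J. W. Friedman. A non-cooperative equilibrium for supergames. \emph{Rev. Econ. Stud.}, 38:1--12, 1971.

\bibitem{FM} D. Fudenberg and E. Maskin. On the dispensability of public randomization in discounted repeated games. \emph{J. Econom. Theory}, 53:428--438, 1991.

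\bibitem{HJ} X. D. He and Z. L. Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM J. Control Optim.}, 59:3860--3886, 2021.

\bibitem{HeZhou} X. D. He and X. Y. Zhou. Who are I: Time inconsistency and intrapersonal conflict and reconciliation. arXiv:2105.01829, 2021.

\bibitem{HP} C. Hern\'andez and D. Possama\"i. Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents. \emph{Ann. Appl. Probab.}, 33:1396--1458, 2023.

\bibitem{HZ} Y.-J. Huang and Z. Zhou. Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Math. Oper. Res.}, 46:428--451, 2021.

\bibitem{Krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{KS} N. V. Krylov and M. V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR Izv.}, 16:151--164, 1981.

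\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{Laibson} D. Laibson. \emph{Hyperbolic Discounting and Consumption}. PhD thesis, MIT, 1994.

\bibitem{LMW1} Q. L\"u, B. Ma, and H. Wang. Global well-posedness of fully nonlinear equilibrium HJB equations. arXiv:2612.24784, 2026.

\bibitem{LMW2} Q. L\"u, B. Ma, and H. Wang. Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations. arXiv:2612.35173, 2026.

\bibitem{MPZ} S. Menozzi, A. Pesce, and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations}, 272:330--369, 2021.

\bibitem{Rubinstein} A. Rubinstein. Equilibrium in supergames with the overtaking criterion. \emph{J. Econom. Theory}, 21:1--9, 1979.

\bibitem{SS} L. K. Simon and M. B. Stinchcombe. Extensive form games in continuous time: pure strategies. \emph{Econometrica}, 57:1171--1214, 1989.

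\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.}, 23:165--180, 1955.

\bibitem{WYZZ} Z. Wang, X. Yu, J. Zhang, and Z. Zhou. Equilibrium under time-inconsistency: a new existence theory by vanishing entropy regularization. arXiv:2603.10321, 2026.

\bibitem{Warga} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem{Yong} J. Yong. Time-inconsistent optimal control problems and the equilibrium HJB equation. \emph{Math. Control Relat. Fields}, 2:271--329, 2012.

\end{thebibliography}

\end{document}
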